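# On the optimal rate of estimation for the memory parameter of LARCH processes

Claude

*Autonomous unpublished manuscript*

In a linear ARCH (LARCH) process with coefficients $cj^{d-1}$, $0<d<\frac12$, the volatility depends strongly on the unobserved past. Beran and Schützner [*Bernoulli* **15** (2009) 1057–1081] obtained the rate $n^{1/2-d}$ for an estimator based on observed values, and asked how far it can be improved. We answer this question for the memory parameter $d$: the minimax rate is $n/\sqrt{\ln n}$. An estimator with this rate is constructed for all $d\in(0,\frac12)$, under second moments only. After studentization, it is asymptotically standard normal. A matching lower bound is proved for Gaussian innovations and small $c$. It holds even if all other parameters are known.

## 1. Introduction

Squared financial returns often have autocorrelations that decay too slowly for the ARCH model of Engle (1982). The linear ARCH (LARCH) model of Robinson (1991) reproduces this feature, as well as leverage, without a latent process. Its probabilistic theory is due to Giraitis *et al.* (2000, 2004). The model is

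$$X_t=\varepsilon_t\sigma_t, \tag{1}$$

$$\sigma_t=a+\sum_{j=1}^\infty b_jX_{t-j}, \tag{2}$$

and we work under the following assumptions.

(A1) The $\varepsilon_t$ are i.i.d. with mean 0 and variance 1. They have a positive, continuously differentiable density $f$, and $(1+|x|)^2f(x)$ and $(1+|x|)^3f'(x)$ are bounded.

(A2) $b_j=cj^{d-1}$, and $\theta=(d,c,a)$ lies in a compact subset $\Theta$ of $\{0<d<d_u,\ c>0,\ a>0,\ \sum b_j^2<1\}$, where $d_u<\frac12$.

The stationary solution with finite variance is the Volterra series

$$\sigma_t=a+a\sum_{l\ge1}\ \sum_{s_l<\dots<s_1<t}b_{t-s_1}\varepsilon_{s_1}b_{s_1-s_2}\varepsilon_{s_2}\cdots b_{s_{l-1}-s_l}\varepsilon_{s_l}$$

(Giraitis *et al.* (2000)). We observe $X_1,\dots,X_n$.

Estimation meets two obstacles. The volatility comes arbitrarily close to zero, and the unobserved part of (2) is of the large order $t^{d-1/2}$. Beran and Schützner (2009) regularize the Gaussian likelihood and keep only its last $n^\beta$ terms. Their Theorem 4 gives asymptotic normality at rate $n^{\beta/2}$ for $\beta<1-2d$, under a fifth moment condition, and the rate $n^{1/2-d}$ for $\beta=1-2d$. Grublytė *et al.* (2017) prove a similar limit theorem for quadratic ARCH models. Other estimators of $d$ are studied by Levine *et al.* (2009), and models of finite order by Francq and Zakoïan (2010) and Truquet (2014). The fastest published rate known to us under long memory is $\sqrt n$, stated by Bardet (2024, Corollary 3.8) for a least squares estimator under fourth moments. We know of no published lower bound.

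We show that the optimal rate for $d$ is $n/\sqrt{\ln n}$. The information on $d$ is carried by the few times at which $|\sigma_t|$ is of order $(\ln n)/n$. At this precision, the unobserved past acts as a nuisance parameter whose dimension is of order $\ln n$. Its cost turns out to be exactly the square root of that dimension.

Several ideas are borrowed. That singularities produce fast rates and Poisson limits is classical (Ibragimov and Has'minskii (1981)). Our pilot estimator is a quasi-posterior mean in the sense of Chernozhukov and Hong (2003), analysed along the lines of Ghosal *et al.* (2000). The second step combines sample splitting (Schick (1986)) with a centred regressor (Robinson (1988)). A rate of the form $n/\sqrt{\text{dimension}}$ also occurs for functionals of a boundary curve in Reiß and Selk (2017).

Section 2 approximates the small values of $\sigma_t$ by a Poisson process. The estimator and its limit distribution are given in Section 3, and the lower bound in Section 4. Section 5 lists what is left open. Five lemmas are proved in the Appendix.

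## 2. Small values of the volatility

Let $K=\lceil2\ln n\rceil$ and $\mathcal F_t=\sigma(\varepsilon_s,s\le t)$. We write $C$ and $\kappa$ for large and small positive constants that may change from line to line, and w.h.p. for "with probability tending to one". In Sections 2 and 3, constants depend only on $\Theta$, $d_u$ and $f$. Up to and including Theorem 2, all limits are uniform in $\theta\in\Theta$.

### 2.1. Weak dependence

For $t\ge1$, split $\tau_t=\sigma_t/c$ into an observed and an unobserved part:

$$\tau_t=Y_t(d)+r_t,\qquad Y_t(\delta)=\sum_{j=1}^{t-1}j^{\delta-1}X_{t-j},\qquad r_t=\frac ac+\sum_{s\le0}(t-s)^{d-1}X_s .$$

Dots denote derivatives in $\delta\in[0,d_u]$. Put

$$A_t=\tau_t-X_{t-1},\qquad z_t=\sum_{j\ge2}j^{d-1}(\ln j)X_{t-j},\qquad V_t=(\sigma_{t-1},A_t,z_t),$$

and $W_t=\sup_\delta(|\dot Y_t(\delta)|+|\ddot Y_t(\delta)|)$. These variables are $\mathcal F_{t-2}$-measurable. Orthogonality of the $X_t$ and the Sobolev inequality $\sup g^2\le C\int(g^2+g'^2)$ give $EW_t^2\le C$.

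If $\sigma_{t-1}\ne0$, then $\tau_t$ has, given $\mathcal F_{t-2}$, the density $Q(\sigma_{t-1},x-A_t)$, where $Q(s,x)=|s|^{-1}f(x/s)$. Hence $\sigma_t=0$ almost surely forces $\sigma_s=0$ for all $s<t$, which contradicts (2). So $\sigma_t\neq0$ almost surely. By (A1),

$$Q(s,x)\le\frac C{|s|+|x|},\qquad|\nabla Q(s,x)|\le\frac C{(|s|+|x|)^2}, \tag{3}$$

and $Q$ extends continuously to $s=0$, $x\neq0$. It follows that

$$P(|\tau_t|\le y\mid\mathcal F_{t-2})\le\frac{Cy}{|\sigma_{t-1}|+|A_t|},\qquad P(|\tau_t|\le y,\ |X_{t-1}|\ge\tfrac12\mid\mathcal F_{t-2})\le Cy. \tag{4}$$

Define

$$\chi(x)=\min\{1,(|x|-1)_+\},\qquad q_t=\chi(A_t)Q(\sigma_{t-1},-A_t),\qquad\nu(dv)=Q(v_1,-v_2)P(V_0\in dv).$$

By (3), $q_t$ is a bounded Lipschitz function of $V_t$, and $\int_{|v_2|\ge1/2}(1+v_3^2)\,d\nu\le C$.

**Proposition 1.** *Assume* (A1) *and* (A2).

(a) *Let a prime indicate that the $\varepsilon_s$, $s\le t-j$, have been replaced by independent copies. For some $\gamma\in(0,\frac12)$,*
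$$\|V_t-V_t'\|_2+\big\|\sup_\delta|\dot Y_t-\dot Y_t'|\big\|_2\le Cj^{-\gamma}.$$

(b) *Say that $t$ has type $\pm$ if $q_t\ge\kappa$ and $\pm\dot Y_t(\delta)\ge1$ for all $\delta$. Divide $(n/2,n]$ into $K^5$ equal cells. For small $\kappa$, w.h.p. every cell contains at least $\kappa nK^{-5}$ odd times of each type. Moreover, $\nu(|v_2|\ge2,\ 1\le\pm v_3\le C)\ge\kappa$ for both signs.*

**Proof.** (a) Let $e_i=\sup_{l\ge i}E(\sigma_{t-j+l}-\sigma'_{t-j+l})^2$. The $X_s-X_s'$ are martingale differences. Splitting (2) at lag $i$ therefore gives $e_{2i}\le e_i\sum b_m^2+Ci^{2d-1}$, so $e_i$ decays polynomially. The claim follows by orthogonality and the Sobolev inequality.

(b) Since $E\sigma_t=a$, the Paley–Zygmund inequality gives $P(|\sigma_{t-2}|\ge a/2)\ge\kappa$. Each of $\tau_{t-1}$, $A_t$, $z_t$ and $\dot Y_t(\delta)$ is a multiple of $X_{t-2}$, with coefficient in $[\frac13,1]$, plus an $\mathcal F_{t-3}$-measurable remainder. With probability at least $\kappa/2$, we have $a/2\le|\sigma_{t-2}|\le C_1$ and all remainders are bounded by a constant $C_1$.

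Given this event, $\pm X_{t-2}\in[3C_1+6,3C_1+7]$ with probability bounded below. In that case, $\pm\tau_{t-1}$, $\pm A_t$, $\pm z_t$ and $\pm\dot Y_t(\delta)$ all lie in $[2,C]$, and $q_t$ is bounded below. This proves the claim on $\nu$.

It also shows that the indicator of each type dominates a non-negative Lipschitz function of $(q_t,\dot Y_t(\cdot))$ whose mean is bounded below. By (a), the covariances of these functions at lag $j$ are $O(j^{-\gamma})$. By Chebyshev's inequality, some cell fails with probability $O(K^5(nK^{-5})^{-\gamma})$. $\square$

### 2.2. Poisson approximation

Let $\Pi$ be a Poisson process of points $(t,x,\varepsilon,v)\in\{1,\dots,n\}\times\mathbb R\times\mathbb R\times\mathbb R^3$, with intensity $dx\,f(\varepsilon)\,d\varepsilon\,\nu(dv)$ for each $t$. The next proof uses sequential coupling, as in Serfling (1975).

**Proposition 2.** *Assume* (A1) *and* (A2). *Let $\alpha>0$ be small, and let $\bar w=K^M/n$ with $M$ fixed. Then $\Pi$ can be constructed so that the following holds w.h.p. The points $(t,\tau_t,\varepsilon_t,V_t)$ with $|\tau_t|\le\bar w$ are paired with the points of $\Pi$ with $|x|\le\bar w$, except possibly for points of either process with $|v_1|+|v_2|\le n^{-\alpha}$. Paired points agree in their first three coordinates and differ by at most $n^{-\alpha}$ in the last.*

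**Proof.** Partition $\mathbb R^3$ into cubes of side $\eta=n^{-\alpha}/10$, using a grid with an independent uniform shift. Keep the cubes on which $|v_1|+|v_2|\ge\eta$ throughout. At time $t$, record $\tau_t$, $\varepsilon_t$ and the cube of $V_t$, provided that $|\tau_t|\le\bar w$ and the cube is kept. Laws below are conditional on the shift, and error bounds are averaged over it.

By (3), the mean measure of the record given $\mathcal F_{t-2}$ has mass at most $C\bar w/\eta$. Up to $C\bar w^2/\eta^2$ in variation norm, it is the measure $m(V_t)$ obtained on replacing $Q(\sigma_{t-1},x-A_t)$ by $Q(\sigma_{t-1},-A_t)$. The grid separates $V_t$ from $V_t'$ with probability at most $C|V_t-V_t'|/\eta$. So (3) and Proposition 1(a) give
$$E\|m(V_t)-m(V_t')\|\le C\bar w\eta^{-2}j^{-\gamma}.$$
Thus the mean measure given $\mathcal F_{t-j}$ is, on average, within $C\bar w\eta^{-2}j^{-\gamma}$ of the discretized intensity of $\Pi$, for $2\le j\le n$. For $j=1$, this follows from the bound on the mass. Whether there is a record at time $s$ is decided by $\mathcal F_{s-1}$. So two given times both carry records with probability at most $C\bar w^2/\eta^2$.

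Consider any point process with $N$ points and mean measure $m$. Its law is within $C\,EN(N-1)$ of the signed measure that equals $m$ on one-point configurations and gives weight $1-\|m\|$ to the empty configuration. Apply this to the records and to $\Pi$, in blocks of $\ell=\lfloor\sqrt n\rfloor$ times. Given the past, the law of a block of records is, on average, within $C\bar w\eta^{-2}(\ell^{1-\gamma}+\ell^2\bar w)$ of the Poisson law.

The sum of these errors over all blocks tends to zero if $\alpha<\gamma/4$. Successive maximal couplings therefore yield independent Poisson blocks that w.h.p. all agree with the records. Finally, replace each cube by a point drawn from $\nu$ restricted to it, and add independent Poisson points in the rest of the space. $\square$

## 3. Estimation

Let $I_1$ and $I_2$ be the odd and the even integers in $(n/2,n]$. There is one tuning parameter, $B=B_n$.

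(B) $B_0\le B_n=O(\ln\ln n)$, where $B_0$ is a sufficiently large constant.

The main case is that of constant $B$. Put
$$w=K^5/n,\qquad h=BK/n,\qquad\lambda=B^{-1/4}.$$

### 3.1. A pilot estimator

We replace $r_t$ by $p(t/n)$, where $p$ is a polynomial of degree at most $K$. Let $\|p\|=2\int_{1/2}^1|p|$. On $[\frac12,1]$, the inequalities of Nikolskii and Markov read

$$\sup|p|\le CK^2\|p\|,\qquad\sup|p'|\le CK^4\|p\|. \tag{5}$$

In particular, the average of $|p(t/n)|$ over $I_1$ or $I_2$ is at most $2\|p\|$ for large $n$.

For $\vartheta=(\delta,p)$, let $|\vartheta|=\max(|\delta|,\|p\|)$ and $s_t(\vartheta)=Y_t(\delta)+p(t/n)$. The criterion

$$L(\vartheta)=\sum_{t\in I_1}\chi(X_{t-1})\,g(s_t(\vartheta),X_t),\qquad g(s,x)=\int_{1/n}^w\mathbf 1\{|s|\le y,\ |x|\le y\}\frac{dy}y,$$

is large when small fitted volatilities coincide with small observations. Define

$$\tilde\vartheta=(\tilde d,\tilde p)=\int\vartheta\, e^{\lambda L(\vartheta)}d\vartheta\Big/\int e^{\lambda L(\vartheta)}d\vartheta,$$

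where both integrals are over $0\le\delta\le d_u$, $\|p\|\le n$, with respect to Lebesgue measure.

Lemma 1 in the Appendix provides an $\mathcal F_0$-measurable polynomial $p_0$ such that $p_0(t/n)$ approximates $r_t$. Write
$$\vartheta_0=(d,p_0),\qquad\Delta_t(\vartheta)=s_t(\vartheta)-\tau_t,\qquad\mathcal N=\{|\vartheta-\vartheta_0|\le\sqrt BK/n\}.$$
Note that $\Delta_t(\vartheta)$ is $\mathcal F_{t-2}$-measurable.

**Theorem 1.** *Under* (A1), (A2) *and* (B), *w.h.p. the probability measure proportional to $e^{\lambda L(\vartheta)}d\vartheta$ has mass at most $n^{-3}$ outside $\mathcal N$. Consequently, w.h.p. $|\tilde\vartheta-\vartheta_0|\le\sqrt BK/n+Cn^{-2}$.*

**Proof.** We may replace $L$ by $U=\sum_{t\in I_1}U_t$, where
$$U_t(\vartheta)=\chi(X_{t-1})\{g(s_t(\vartheta),X_t)-g(\tau_t,X_t)\}.$$
Condition on $\mathcal F_0$ and suppose that the bounds of Lemma 1(a) hold. Normalize Lebesgue measure so that a ball of radius $y/n$ has volume $y^{K+2}$.

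The set $\{|\delta-d|\le1/n,\ \|p-p_0\|\le K/n\}$ has volume $K^{K+1}$. On it, $\sum|\Delta_t|\le CK+n^{-1}\sum W_t$. By Lemma 2, the average of $U$ over this set has compensator at least $-CK-O_P(1)$, and its martingale part has variance $O(K)$. Jensen's inequality gives, w.h.p.,

$$\int e^{\lambda U}d\vartheta\ge K^{K+1}e^{-CK}. \tag{6}$$

Iterating the exponential bound of Lemma 2 over $t\in I_1$ gives
$$E\exp\Big\{\lambda U+\kappa\lambda\sum_{t\in I_1}q_t(|\Delta_t|\wedge w)\Big\}\le C$$
for each $\vartheta$. Let $\Omega_n$ be the event of Lemma 1(b). By Fubini's theorem,

$$\begin{aligned}E\Big[\mathbf 1_{\Omega_n}\int_{\mathcal N^c}e^{\lambda U}d\vartheta\Big]&\le C\int_{\mathcal N^c}e^{-\kappa\lambda\min(n|\vartheta-\vartheta_0|,K^3)}d\vartheta\\&\le Ce^{-\kappa\lambda\sqrt BK/2}(K+2)!\Big(\frac2{\kappa\lambda}\Big)^{K+2}+(Cn^2)^{K+2}e^{-\kappa\lambda K^3}.\end{aligned}$$

Divided by the right-hand side of (6), this is at most
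$$\exp(CK\ln B-\kappa KB^{1/4})+\exp(CK^2-\kappa\lambda K^3),$$
which is below $n^{-4}$ for large $B_0$ and $n$. Markov's inequality gives the first claim. The second follows because $\mathcal N$ is convex and the domain of integration has diameter $O(n)$. $\square$

### 3.2. Estimation of the memory parameter

The second step uses the even times. Let $\tilde s_t=s_t(\tilde\vartheta)$, $\tilde z_t=\dot Y_t(\tilde d)$, $\omega_t=\chi(X_{t-1})/(1+\tilde z_t^2)$ and

$$\hat m=\sum_{t\in I_2}\omega_t\tilde z_t(1-|\tilde s_t|/w)_+\Big/\sum_{t\in I_2}\omega_t(1-|\tilde s_t|/w)_+ .$$

With $\psi(x)=x(1-x^2)_+^3$, put

$$\psi_t(\delta)=\omega_t(\tilde z_t-\hat m)\,\psi\Big(\frac{s_t(\delta,\tilde p)}h\Big)\mathbf 1\{|X_t|\le h\},\qquad\Psi=\sum_{t\in I_2}\psi_t,\qquad S=\sum_{t\in I_2}\psi_t^2 .$$

Let $\hat d_n$ be the smallest minimizer of $|\Psi(\delta)|$ over $|\delta-\tilde d|\le2h/\sqrt B$, and let $\hat s_n=S(\hat d_n)^{1/2}/|\Psi'(\hat d_n)|$. Ratios with a zero denominator are set to 1. Both statistics are functions of $X_1,\dots,X_n$ alone.

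**Theorem 2.** *Under* (A1), (A2) *and* (B), *uniformly in $\theta\in\Theta$,*

$$\frac{\hat d_n-d}{\hat s_n}\xrightarrow{d}N(0,1),\qquad\text{and w.h.p.}\quad\kappa\le\frac{n\hat s_n}{\sqrt{B\ln n}}\le C .$$

*In particular, if $B$ is constant, then $\hat d_n-d=O_P(\sqrt{\ln n}/n)$.*

**Proof.** *Step 1: passage to $\Pi$.* Call $t>n/2$ relevant if $|X_{t-1}|>1$ and $|s_t(\vartheta)|\le w$ for some $\vartheta$ with $|\vartheta-\vartheta_0|\le4h$. By (5) and Lemma 1(a), w.h.p. all such $\vartheta$ and all $t>n/2$ satisfy

$$|\Delta_t(\vartheta)|\le w(1+W_t). \tag{7}$$

By (4), the expected number of $t$ with $|X_{t-1}|>1$, $|\tau_t|\le2w(1+W_t)$ and $W_t>K^6$ is $O(nwK^{-6})=o(1)$. So w.h.p. all relevant times have $|\tau_t|\le K^{12}/n$. The same argument applies to the points of $\Pi$, with $v_2$ in place of $X_{t-1}$, $|v_3|$ in place of $W_t$, and
$$s^*(\vartheta)=x+(\delta-d)v_3+(p-p_0)(t/n)$$
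in place of $s_t(\vartheta)$.

Apply Proposition 2 with $M=12$ and $\alpha<\frac12-d_u$. W.h.p., every relevant time or point is paired, and $|X_{t-1}|\ge\frac12$ in each of these pairs. By (4), there are $O_P(K^{12})$ such pairs, and w.h.p. all of them have $W_t\le K^7$ and $|\dot Y_t(d)-z_t|\le n^{-\alpha}$. Hence, in these pairs, $X_t=cx\varepsilon$ and

$$n|s_t(\vartheta)-s^*(\vartheta)|+|\dot Y_t(\delta)-v_3|+|\chi(X_{t-1})-\chi(v_2)|\le K^Cn^{-\alpha} \tag{8}$$

whenever $|\vartheta-\vartheta_0|\le4h$.

Let $L^*(\vartheta)=\sum\chi(v_2)g(s^*(\vartheta),cx\varepsilon)$, summed over the points of $\Pi$ with $t\in I_1$. Let $\vartheta^*=(d^*,p^*)$ be the mean of the density on $\mathcal N$ proportional to $e^{\lambda L^*}$. As $g$ is $n$-Lipschitz in its first argument, (8) gives $\sup_{\mathcal N}|L-L^*|\le K^Cn^{-\alpha}$ w.h.p. By Theorem 1, w.h.p.

$$|\tilde\vartheta-\vartheta^*|\le K^Cn^{-1-\alpha}. \tag{9}$$

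Now $\vartheta^*-\vartheta_0$ is a function of the points of $\Pi$ with $t\in I_1$. We condition on these points, which leaves the law of the points with $t\in I_2$ unchanged. The numbers $u_t=(p^*-p_0)(t/n)/h$ are then fixed, and

$$|I_2|^{-1}\sum_{t\in I_2}|u_t|\le2/\sqrt B. \tag{10}$$

*Step 2: centring.* Let $\bar\nu=\chi(v_2)(1+v_3^2)^{-1}\nu$ and $m=\int v_3\,d\bar\nu/\int d\bar\nu$. By Proposition 1(b), $\int d\bar\nu\ge\kappa$ and $|m|\le C$. By (8) and (9), the two sums in $\hat m$ are within $o_P(1)$ of the corresponding sums over $\Pi$. Integration in $x$ shows that the latter have means $w|I_2|\int v_3\,d\bar\nu$ and $w|I_2|\int d\bar\nu$, and variances $O(nw)$. Thus $\hat m-m=O_P(K^{-5/2})$.

Summing over the points with $t\in I_2$, define

$$\Psi^*(y)=\sum\frac{\chi(v_2)(v_3-m)}{1+v_3^2}\,\psi(x/h+yv_3+u_t)\,\mathbf 1\{|cx\varepsilon|\le h\},$$

and let $S^*(y)$ be the sum of the squared terms. Uniformly in $|y|\le4$, the quantities $\Psi(d+hy)$, $h\Psi'(d+hy)$ and $S(d+hy)$ are within $o_P(1)$ of $\Psi^*(y)$, $\Psi^{*\prime}(y)$ and $S^*(y)$. Indeed, after (8) and (9) it remains to replace $\hat m$ by $m$. This costs at most
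$$C|\hat m-m|\sum\frac{\chi(v_2)}{1+|v_3|}\mathbf 1\{|x/h+u_t|\le1+4|v_3|\}=O_P(K^{-5/2}nh)=o_P(1).$$

*Step 3: linearization.* Let $G(x)=P(|cx\varepsilon_0|\le1)$. Since $\int(v_3-m)\,d\bar\nu=0$, we have $E\Psi^*(0)=0$, whatever the $u_t$ are. The variance is

$$\Sigma_n=ES^*(0)=h\int\frac{\chi(v_2)^2(v_3-m)^2}{(1+v_3^2)^2}\,d\nu\ \sum_{t\in I_2}\int\psi(x+u_t)^2G(x)\,dx .$$

By (10) and Proposition 1(b), $\Sigma_n\asymp nh\to\infty$. As the terms of the Poisson sum are bounded, $\Psi^*(0)/\sqrt{\Sigma_n}$ converges to $N(0,1)$, uniformly in the conditioning.

The function $H(u)=\int\psi'(x+u)G(x)\,dx$ is Lipschitz, and $H(0)=-2\int_0^1\psi G'\ge\kappa$. We have

$$M_n(y):=E\Psi^{*\prime}(y)=h\sum_{t\in I_2}\int(v_3-m)v_3H(yv_3+u_t)\,d\bar\nu .$$

By (10), for $|y|\le4/\sqrt B$ this equals
$$h|I_2|\Big\{H(0)\int(v_3-m)^2d\bar\nu+O(B^{-1/2})\Big\},$$
which is of exact order $nh$ if $B_0$ is large. Both $M_n$ and $ES^*$ are Lipschitz with constant $Cnh$. The variances of $\Psi^{*\prime}(y)$, $\Psi^{*\prime\prime}(y)$, $S^*(y)$ and $S^{*\prime}(y)$ are $O(nh)$. So the Sobolev inequality gives

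$$\sup_{|y|\le4}\big(|\Psi^{*\prime}(y)-M_n(y)|+|S^*(y)-ES^*(y)|\big)=O_P(\sqrt{nh}).$$

In the variable $y=(\delta-d)/h$, the search interval w.h.p. contains $\{|y|\le1/(2\sqrt B)\}$ and lies in $\{|y|\le4/\sqrt B\}$. There, $\Psi(d+hy)$ increases with slope at least $\kappa nh$, while $\Psi(d)=O_P(\sqrt{nh})$. Since $nh=BK$, w.h.p. $\hat d_n$ is the unique root, and $(\hat d_n-d)/h=O_P((nh)^{-1/2})$. Therefore

$$\hat d_n-d=-\frac{h\Psi^*(0)}{M_n(0)}+o_P\big(\sqrt{h/n}\big),\qquad\hat s_n=\frac{h\sqrt{\Sigma_n}}{M_n(0)}\,(1+o_P(1)).$$

As $\sqrt{h/n}=\sqrt{BK}/n$, the theorem follows. $\square$

**Remark 1.** The density $f$ enters the procedure only through $B_0$. If $B_n\to\infty$ arbitrarily slowly, then $B_0$ need not be known, and the rate is slower by the factor $\sqrt{B_n}$.

**Remark 2.** The pilot also yields the other two parameters. Summing over $n/2<t\le n$, let
$$\hat c_n^2=\sum\frac{X_t^2}{\tilde s_t^2+K^{-1}}\Big/\sum\frac{\tilde s_t^2}{\tilde s_t^2+K^{-1}},\qquad\hat a_n=\hat c_n\tilde p(1).$$
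If $E\varepsilon_0^4<\infty$, then $\hat c_n-c=O_P(n^{-1/2})$ and $\hat a_n-a=O_P(n^{d-1/2})$.

To see this, note that $\ln(x^2+K^{-1})$ and $x^2/(x^2+K^{-1})$ are $\sqrt K$-Lipschitz. By (7) and $\max_tW_t=O_P(\sqrt n)$, replacing $\tilde s_t$ by $\tau_t$ changes both sums by $O_P(K^6)$. After this replacement, the denominator is of order $n$, and the numerator minus $c^2$ times the denominator is a martingale with variance $O(n)$. Finally, $\tilde p(1)=r_n+O_P(w)=a/c+O_P(n^{d-1/2})$. Thus no component is estimated more slowly than in Beran and Schützner (2009). We claim no new rate for $c$ or $a$.

## 4. A lower bound

Let $P^n_{d,c,a}$ denote the law of $(X_1,\dots,X_n)$.

**Theorem 3.** *Let the $\varepsilon_t$ be standard normal. For every $d\in(0,\frac12)$ there is $c_*(d)>0$ with the following property. If $0<c\le c_*(d)$, $a>0$ and $\delta_n=o(\sqrt{\ln n}/n)$, then*

$$\sup_E\big|P^n_{d+\delta_n,c,a}(E)-P^n_{d,c,a}(E)\big|\to0 .$$

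The proof moves the unobserved innovations, in a way that depends on the data, so as to cancel the change of $d$ at the times where $\sigma_t$ is smallest.

**Proof.** Put $d'=d+\delta_n$. Probabilities refer to $(d,c,a)$, and constants may depend on this point. By Lemma 5 and (4), with $\rho=|\sigma_{t-1}|+|A_t|$,

$$E\frac{1+z_t^2}\rho<\infty,\qquad E[\rho^{-1};\rho\le n^{-\alpha}]=O(K^{-8}),\qquad E[1+z_t^2;|\tau_t|\le y]\le Cy. \tag{11}$$

In particular, $\int(1+v_3^2)\,d\nu<\infty$. Apply Proposition 2 with $\bar w=K^6/n$. By (11), w.h.p. no point is left unpaired.

*Step 1: change of measure.* Add the observations $J_t=|\tau_t|e^{N_t}$, where the $N_t$ are independent standard normal variables, independent of everything else. Let $\varphi$ be the standard normal density. Given $\varepsilon^-=(\varepsilon_s)_{s\le0}$, the density of $(X_t,\ln J_t)_{t\le n}$ is
$$\prod_t|c\tau_t|^{-1}\varphi\big(X_t/(c\tau_t)\big)\,\varphi(\ln J_t-\ln|\tau_t|),\qquad\tau_t=Y_t(d)+r_t(d,\varepsilon^-).$$

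Let $\mu=(\mu_s)_{s\le0}$ be a measurable function of $(X,J)$, supported on a fixed finite set. In the integral defining $P^n_{d',c,a}(E)$, fix $(X,J)$ and translate $\varepsilon^-$ by $\mu$. This gives $P^n_{d',c,a}(E)=E[\mathbf 1_E(X)\Lambda]$, where

$$\ln\Lambda=-\sum_s(\mu_s\varepsilon_s+\mu_s^2/2)+\sum_{t=1}^n\ell_t(\Delta_t/\tau_t),\qquad\Delta_t=Y_t(d')+r_t(d',\varepsilon^-+\mu)-\tau_t,$$

$$\ell_t(y)=(N_t-1)\ln|1+y|-\tfrac12\ln^2|1+y|+\tfrac12\varepsilon_t^2\{1-(1+y)^{-2}\}.$$

The distance in the theorem is at most $E(1-\Lambda)_+$. It therefore suffices to find $\mu$ such that $\Lambda\to1$ in probability.

Put $\xi_t=\varepsilon_t^2-1+N_t$ and $\bar\xi_t=1+\varepsilon_t^2+|N_t|$. Then $|\ell_t(y)-\xi_ty|\le C\bar\xi_ty^2$ for $|y|\le\frac12$. We need the first sum in $\ln\Lambda$ to tend to zero in probability, and

$$\sum_t\bar\xi_t(\Delta_t/\tau_t)^2\xrightarrow{p}0,\qquad\sum_t\xi_t\Delta_t/\tau_t\xrightarrow{p}0 . \tag{12}$$

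*Step 2: choice of $\mu$.* Let $k\asymp K$ be as in Lemma 4, and let $y_t=\ln(1+t/n)$. Among real trigonometric polynomials of degree at most $2k$, let $T$ minimize

$$\sum_{t:\,J_t\le w}\frac{(\dot Y_t(d)-T(y_t))^2}{J_t^2}+\frac{n^2}k\int_0^{2\pi}T^2. \tag{13}$$

Replace $T$ by 0 if $\int T^2>K$, and take $\mu=\mu(T)$ from Lemma 4. By that lemma, the first sum in $\ln\Lambda$ is $o_P(1)$, and w.h.p.
$$|\Delta_t-\delta_n(z_t-T(y_t))|\le\eta_t\qquad(1\le t\le n).$$
Here the $\eta_t\ge n^{-1}K^{-2}$ are deterministic and $\sum\eta_t=O(K^{-2})$.

By (11), w.h.p. $\min_t|\tau_t|>n^{-2}$, and $E[|\tau_t|^{-1};|\tau_t|>n^{-2}]\le CK$. So $\sum\bar\xi_t\eta_t/|\tau_t|=o_P(1)$. Errors of size $\eta_t$ in $\Delta_t$ are therefore harmless in (12), and we may replace $\Delta_t$ by $\delta_n(z_t-T(y_t))$.

*Step 3: times with $|\tau_t|>\bar w$.* By (11), $E[(1+z_t^2)\tau_t^{-2};|\tau_t|>\bar w]\le C/\bar w$. Since $\sup T^2\le CK^2$, these times contribute $O_P(\delta_n^2K^2n/\bar w)=o_P(1)$ to the first sum in (12).

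For the second sum, expand $T$ in its $4k+1$ Fourier modes. The term $z_t$ and each mode give a martingale with variance $O(n/\bar w)$. By the Cauchy–Schwarz inequality, the squared contribution is again $O_P(\delta_n^2K^2n/\bar w)$.

*Step 4: times with $|\tau_t|\le\bar w$.* Give each point of $\Pi$ an independent standard normal mark $N$, equal to $N_t$ for paired points, and put $J=|x|e^N$. For each sign of $x$, the intensity $dx\,\varphi(N)\,dN$ becomes $dJ\,e^{-N}\varphi(N)\,dN$. Thus, for each $t$, the values $J$ form a homogeneous Poisson process. Its marks $(v,\varepsilon,N,\operatorname{sign}x)$ are i.i.d. with independent components, the sign is symmetric, and $N$ has law $N(-1,1)$.

In both processes, the expected number of points with $J\le w$ and $|x|>\bar w$ is at most $CnwE[e^{-N_1};e^{-N_1}>K]=o(1)$. So w.h.p. all points with $J\le w$ are paired. Note also that $\sum J^{-2}=O_P(n^2)$.

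Let $T^*$ minimize the analogue of (13) for $\Pi$, with $v_3$ in place of $\dot Y_t(d)$. We claim that the minimum is $O_P(n^2/K)$. If each $t$ is moved to an independent uniform point of $(t-1,t)$, this is Lemma 3, applied to $nJ/k$. The minimizer of that problem has $\int T^2=O_P(1)$, and hence $\sup|T'|=O_P(K^{3/2})$. Moving the points back at most doubles the criterion and adds $O_P(K^3)$. This proves the claim.

Consequently, $\int T^{*2}=O_P(1)$ and $\sup T^{*2}=O_P(K)$. The points with $J>w$ contribute $O_P(Kn/w)$ to the next sum, so

$$\sum_\Pi\frac{(v_3-T^*(y_t))^2}{J^2}=O_P(n^2/K). \tag{14}$$

By (11), w.h.p. all paired times exceed $\sqrt n$. By Lemma 4, they then satisfy $|\dot Y_t(d)-v_3|\le2n^{-\alpha}$, if $\alpha$ is small. The minimizer of (13) is linear in the data, so its difference from $T^*$ is the minimizer for the data $\dot Y_t(d)-v_3$. Comparison with the zero polynomial shows that this difference is uniformly $O_P(Kn^{-\alpha})$. Hence, w.h.p., $T$ was not replaced by 0, and $\Delta_t$ may be replaced by $\delta_n(v_3-T^*(y_t))$.

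Finally, condition on $(t,J,v)$ for all points of $\Pi$, and write $1/x=\pm e^N/J$. The terms of the second sum in (12) are then independent and symmetric. The conditional mean of the first sum and the conditional variance of the second are at most $C\delta_n^2$ times the left-hand side of (14). This is $o_P(1)$, because $\delta_n^2n^2/K\to0$. $\square$

**Corollary 1.** *Let the $\varepsilon_t$ be standard normal, assume* (A2), *and suppose that the interior of $\Theta$ contains a point with $c\le c_*(d)$. Then the minimax rate for $d$ is $n/\sqrt{\ln n}$. That is, for constant $B\geq B_0$ and some $\kappa>0$,*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}P_\theta\Big(|\hat d_n-d|\ge M\frac{\sqrt{\ln n}}n\Big)=0,$$

$$\liminf_{n\to\infty}\ \inf_{\check d_n}\ \sup_{\theta\in\Theta}P_\theta\Big(|\check d_n-d|\ge\kappa\frac{\sqrt{\ln n}}n\Big)\ge\frac13,$$

*where the infimum is over all estimators.*

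**Proof.** The first statement follows from Theorem 2. By Theorem 3 and a diagonal argument, there is $\kappa>0$ such that the distance for $\delta_n=2\kappa\sqrt{\ln n}/n$ is eventually at most $\frac13$. The error probabilities at $d$ and $d+\delta_n$ then add up to at least $\frac23$. $\square$

## 5. Final remarks

The optimal rate for the memory parameter does not depend on $d$, and it exceeds $\sqrt n$ by the factor $\sqrt{n/\ln n}$. The upper bound covers the whole range of second order stationarity. The lower bound determines the minimax rate, but as a local statement it is proved only for Gaussian innovations and $c\le c_*(d)$. Smallness of $c$ is used for the moment bounds (16) and in Lemma 5. We do not know whether it can be dropped, and we have not identified the optimal constant.

The results are asymptotic. They rely on the exact form of the coefficients and on the volatility coming close to zero, which is rare for small $c$. The powers of $K$ in the construction were chosen to keep the proofs short, and we make no claim about moderate sample sizes.

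## Appendix

Lemmas 1 and 2 assume (A1) and (A2), and use the notation of Section 3.1.

**Lemma 1.** (a) *There is an $\mathcal F_0$-measurable polynomial $p_0$ of degree at most $K$ such that, w.h.p., $\|p_0\|\le n/2$ and $|p_0(t/n)-r_t|\le n^{-2}$ for all $n/2<t\le n$.*

(b) *W.h.p., for all $\vartheta$,*
$$\sum_{t\in I_1}q_t(|\Delta_t(\vartheta)|\wedge w)\ge\kappa\min(n|\vartheta-\vartheta_0|,K^3)-1 .$$

**Proof.** (a) Expand $a/c+\sum_{s\le0}(nu-s)^{d-1}X_s$ in powers of $4(u-\frac34)\in[-1,1]$. Since $|\binom{d-1}l|\le1$, the $l$th coefficient has $L^2$ norm at most $C3^{-l}$. Truncate at degree $K$, and note that $3^{-K}=o(n^{-2})$.

(b) Work on the events of (a) and of Proposition 1(b), and let $\varrho=|\vartheta-\vartheta_0|$. For each cell, let $y$ be $|\delta-d|$ plus the maximum of $|p-p_0|$ over the rescaled cell. By (5), $p-p_0$ varies by at most $\varrho/2$ on a cell. For one of the two types, $Y_t(\delta)-Y_t(d)$ has the sign that $p-p_0$ has at its maximum modulus. At all times of this type in the cell,
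$$|\Delta_t|\ge y-\varrho/2-n^{-2}.$$
The numbers $(y-\varrho/2)_+$ have average at least $\varrho/2$ and maximum at most $CK^2\varrho$. After truncation at $w$, their average is therefore at least $\kappa\min(\varrho,wK^{-2})$. $\square$

**Lemma 2.** *If $\lambda$ is small enough, then for all $\vartheta$,*

$$E[e^{\lambda U_t}\mid\mathcal F_{t-2}]\le\exp\{-\kappa\lambda q_t(|\Delta_t|\wedge w)+C/n\},$$

$$E[U_t\mid\mathcal F_{t-2}]\ge-C|\Delta_t|-C/n,\qquad E[U_t^2\mid\mathcal F_{t-2}]\le C|\Delta_t| .$$

**Proof.** Write $\Delta=\Delta_t$ and $D=D(x,\varepsilon)=g(x+\Delta,cx\varepsilon)-g(x,cx\varepsilon)$, so that $U_t=\chi(\tau_t-A_t)D(\tau_t,\varepsilon_t)$.

Let $\Phi(u)=\int_{u-1}^{u+1}G$, where $G(x)=P(|cx\varepsilon_0|\le1)$. The function $G$ is even and has a continuous negative derivative on $(0,\infty)$. So $\Phi(0)-\Phi(u)\asymp u^2\wedge1$. By Fubini's theorem,
$$\int ED\,dx=-\int_{1/n}^w\{\Phi(0)-\Phi(\Delta/y)\}\,dy,$$
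which lies between $-C|\Delta|$ and $-\kappa(|\Delta|\wedge w)+C/n$.

Next, $D$ lies between 0 and $-\ln|1+\Delta/x|$. Also, $-\ln_+(w/|x|)\le D\le\ln_+(w/|x+\Delta|)$. These two bounds give
$$\int E[D^2e^{D_+/2}]\,dx\le C(|\Delta|\wedge w).$$
Together with (3), this proves the bound on the second moment. It also gives, for $0\le\lambda'\le\lambda$,
$$\int E(e^{\lambda'D}-1)\,dx\le-\kappa\lambda'(|\Delta|\wedge w)+C/n .$$

Now
$$E[e^{\lambda U_t}-1\mid\mathcal F_{t-2}]=\int Q(\sigma_{t-1},x-A_t)\,E\big(e^{\lambda\chi(x-A_t)D}-1\big)dx .$$
Replace $x-A_t$ by $-A_t$ in both places. By (3) and $|D|\le5\ln K$, the error is at most $K^C\int|x|P(D\ne0)\,dx$. If $D\ne0$, then $|cx\varepsilon|\le w$ and $\min(|x|,|x+\Delta|)\le w$. The error is thus at most $K^Cw^2\le C/n$, and the exponential bound follows. The same replacement in the integral for $E[U_t\mid\mathcal F_{t-2}]$ gives the bound on the mean. $\square$

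**Lemma 3.** *Let $(y_i,J_i)$ be a finite Poisson process on $[0,2\pi)\times(0,\infty)$ with intensity at most $C_1k\,dy\,dJ$. Let it have i.i.d. marks $z_i$ with finite variance. Then*
$$E\min_T\Big\{\sum_i\frac{(z_i-T(y_i))^2}{J_i^2}+k\int_0^{2\pi}T^2\Big\}\le Ck,$$
*where $T$ ranges over real trigonometric polynomials of degree at most $2k$, and $C$ depends only on $C_1$ and $Ez_i^2$.*

**Proof.** Let $\mathcal C_i$ and $\phi_i$ be the minimum and the minimizer when the marks are replaced by 1 at point $i$ and 0 elsewhere. Try $T=m+\sum(z_i-m)\phi_i$, with $m=Ez_i$. The cross terms have mean zero, so the expected criterion is at most $Ck+CE\sum\mathcal C_i$.

By the Mecke formula, we may place one point at $(0,J)$ and let the others form the Poisson process. It suffices to show that the cost $\mathcal C$ of this point satisfies $\int_0^\infty E\mathcal C\,dJ\le C$. Adding points increases $\mathcal C$, so we may assume that the intensity is exactly $C_1k$.

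Let $F(y)=\{\sin(ky/2)/(k\sin(y/2))\}^2$. Then $0\le F\le F(0)=1$ and $\int F=2\pi/k$. The ratios $\Gamma_l=J_l/F(y_l)$, numbered in increasing order, form a Poisson process of rate $2\pi C_1$. The corresponding $y_l$ are independent of it and have density $kF/2\pi$. Put $S=2\pi+\sum_{l\ge2}\Gamma_l^{-2}$. The three choices
$$0,\qquad F(y),\qquad F(y)\Big(1-\frac{\sin ky}{\sin ky_1}\Big)$$
cost at most $J^{-2}$, $\Gamma_1^{-2}+S$ and $4S/\sin^2ky_1$, respectively. Let $Z^2$ be the geometric mean of the last two bounds. Then

$$\int_0^\infty\mathcal C\,dJ\le\int_0^\infty\min(J^{-2},Z^2)\,dJ=2Z\le C\big(\Gamma_1^{-1/2}S^{1/4}+S^{1/2}\big)|\sin ky_1|^{-1/2}.$$

Taking $y_1\in[-\pi,\pi)$, the density of $ky_1$ is at most $C/(1+y^2)$. So $E|\sin ky_1|^{-1/2}\le C$. Also, $E\Gamma_1^{-3/4}<\infty$ and $ES^{3/4}\le C+\sum_{l\ge2}E\Gamma_l^{-3/2}<\infty$. Hölder's inequality completes the proof. $\square$

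From now on, the innovations are standard normal. For $s<t$, define
$$R_{t,s}=b_{t-s}+\sum_{s<u<t}b_{t-u}\varepsilon_uR_{u,s},$$
which is a function of $\varepsilon_{s+1},\dots,\varepsilon_{t-1}$. Grouping the terms of the Volterra series shows that

$$\sigma_t=a+a\sum_{s<t}R_{t,s}\varepsilon_s,\quad\text{and}\quad\sigma_t-R_{t,s}\varepsilon_s\sigma_s\text{ does not depend on }\varepsilon_s . \tag{15}$$

We use Burkholder's inequality in the form $\|\sum\xi_i\|_p\le C_p(\sum\|\xi_i\|_p^2)^{1/2}$, valid for martingale differences and $p\ge2$. Note that $\sum_{0<j<m}b_j^2b_{m-j}^2\le Cc^2b_m^2$. For fixed $p$ and small $c$, induction on $t-s$ and (15) therefore give

$$\|R_{t,s}\|_p\le2b_{t-s},\qquad\|\sigma_t\|_p\le Ca, \tag{16}$$

locally uniformly in $d$.

**Lemma 4.** *Use the notation of the proof of Theorem 3, and let $c$ be small. Put*
$$\beta=\tfrac1{10}\min(d,\tfrac12-d),\qquad k=\lfloor\beta\ln n/100\rfloor,\qquad\eta_t=n^{-1}K^{-2}+n^{-1+4\beta}t^{-5\beta}.$$
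*There is a deterministic linear map $T\mapsto\mu(T)$, into the sequences supported on a finite set, such that the following holds w.h.p. For all real trigonometric polynomials $T$ of degree at most $2k$ with $\int T^2\le K$, and all $1\le t\le n$,*

$$\sum_s|\mu_s|(1+|\varepsilon_s|)\le n^{-\beta},\qquad|\Delta_t-\delta_n(z_t-T(y_t))|\le\eta_t .$$

*Moreover, w.h.p. $|\dot Y_t(d)-z_t|\le n^{-\beta}$ for all $\sqrt n<t\le n$.*

**Proof.** For $|j|\le3k$, let $\zeta_j=\frac14+ij$ and $\mathrm B_j=\Gamma(\zeta_j)\Gamma(1-d'-\zeta_j)/\Gamma(1-d')$. Euler's beta integral gives

$$\int_0^\infty(1+t/n+x)^{d'-1}x^{\zeta_j-1}dx=\mathrm B_j\,e^{(d'-3/4)y_t}e^{ijy_t}.$$

By Stirling's formula, $|\mathrm B_j|^{-1}\le Ce^{4|j|}\le Cn^{0.12\beta}$. With $x_s=-s/n-1$, define
$$\mu_s^{(j)}=(a\mathrm B_j)^{-1}n^{-d'}x_s^{\zeta_j-1}\mathbf 1\{n^{-\beta}\le x_s\le n^\beta\}.$$
Then $|\mu^{(j)}_s|\le n^{-d+\beta}$. The support is an interval of at most $n^{1+\beta}$ times $s\le-n$. Truncating the integral and passing to a Riemann sum costs $O(n^{-\beta/4})$, so

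$$a\sum_s(t-s)^{d'-1}\mu_s^{(j)}=e^{(d'-3/4)y_t}e^{ijy_t}+O(n^{-\beta/8}).$$

Extend $e^{(3/4-d')y}$ from $[0,\ln2]$ to a smooth $2\pi$-periodic function, using a fixed cut-off. Its Fourier sum $\Omega_k$ of degree $k$ approximates it faster than any power of $1/K$. Write $T\Omega_k=\sum_{|j|\le3k}\alpha_je^{ijy}$, and set $\mu(T)=-\delta_n\operatorname{Re}\sum\alpha_j\mu^{(j)}$. Then $\sum|\alpha_j|\le K^C$ and $|\mu_s|\le n^{-1-d+2\beta}$, which gives the first claim. Furthermore,

$$a\sum_s(t-s)^{d'-1}\mu_s=-\delta_nT(y_t)+o(n^{-1}K^{-2}). \tag{17}$$

Fix $p>1/\beta$. We bound each remaining error by a variable that does not depend on $T$ and has $L^p$ norm $O(n^{-1+3\beta}t^{-5\beta})$. Markov's inequality and a union bound over $t$ then give the second claim.

First, consider the change of $d$. Subtract the equations (2) for $d'$ and $d$, driven by the same innovations. Burkholder's inequality gives $\|\sigma_s(d')-\sigma_s(d)\|_p\le C|\delta_n|$ for small $c$. Hence
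$$\|r_t(d',\varepsilon^-)-r_t(d,\varepsilon^-)\|_p+\|Y_t(d')-Y_t(d)-\delta_nz_t\|_p\le C|\delta_n|t^{-5\beta}.$$
Similarly, $\|\dot Y_t(d)-z_t\|_p\le Ct^{-5\beta}$, which gives the last claim.

Second, consider the shift, with all quantities taken at $d'$. Let $\bar R_{t,s}$ be $R_{t,s}$ with $\varepsilon_1,\dots,\varepsilon_{t-1}$ set to zero. It also satisfies (16). The Volterra series gives

$$c\{r_t(d',\varepsilon^-+\mu)-r_t(d',\varepsilon^-)\}=\sum_{l\ge1}\ \sum_{s_l<\dots<s_1\le0}\bar R_{t,s_1}\mu_{s_1}R_{s_1,s_2}\mu_{s_2}\cdots\mu_{s_l}\sigma_{s_l}.$$

In the terms with $l\ge2$, replace each $|\mu_s|$ by its bound. The remaining factors are independent, so the resulting $L^p$ norm is at most $C\sum_{l\ge2}(Cn^{-1+3\beta})^l$. For $l=1$, it suffices to treat each $\mu^{(j)}$. We have

$$\sum_s\mu_s^{(j)}(\bar R_{t,s}\sigma_s-ab_{t-s})=\sum_s\mu_s^{(j)}b_{t-s}(\sigma_s-a)+\sum_{u\le0}b_{t-u}\varepsilon_u\sum_{s<u}\mu_s^{(j)}R_{u,s}\sigma_s .$$

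In the first sum on the right, the weights are $O(n^{-1+\beta})$. Inserting (2), its $L^p$ norm is at most $Cn^{-1+\beta}(n^{1+\beta})^{d+1/2}\le Cn^{d-1/2+2\beta}$. In the second, the inner sum has $L^p$ norm at most $Cn^{2\beta}$ by (16), so the whole has norm at most $Cn^{2\beta}t^{d-1/2}$. Multiplying by $|\delta_n|K^C$ and using (17) completes the proof. $\square$

**Lemma 5.** *If $c$ is small enough, depending on $d$, then for all $r>0$,*
$$E\big[1+z_t^2;\ |\sigma_{t-1}|+|A_t|\le r\big]\le Cr\,(1+\ln_+(1/r))^{-9}.$$

**Proof.** By scaling, assume that $a=1$. Within this proof, $C$ does not depend on $c$. Put $F_t=cA_{t+1}$ and $\rho_t=|\sigma_t|+|F_t|$. Thus $\sigma_{t+1}=F_t+c\sigma_t\varepsilon_t$.

Let $\mathcal L_t$ consist of the variables $\alpha_0+\sum_{j\ge1}\alpha_jX_{t-j}$ with $\sum\alpha_j^2<\infty$. Let $\mathcal M_t$ consist of the finite sums $M$ of squares of such variables with $EM\le1$. By Burkholder's inequality, $\|M\|_2\le C$. For $U\ge0$, define
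$$\bar E_tU=\sup_{M\in\mathcal M_t}E[MU],$$
and write $\bar P_t$ when $U$ is an indicator. Since 1 and $z_{t+1}$ belong to $\mathcal L_t$, it suffices to bound $\pi(r)=\bar P_t(\rho_t\le r)$.

Each element of $\mathcal L_{t+1}$ has the form $Z+Z'\varepsilon_t$ with $Z,Z'\in\mathcal L_t$. Its square is at most $(1+\varepsilon_t^2)(Z^2+Z'^2)$. This gives the first of the inequalities

$$\bar E_{t+1}U\le\bar E_tE[(1+\varepsilon_t^2)U\mid\mathcal F_{t-1}],\qquad E[1+\varepsilon_t^2;|\sigma_{t+1}|\le r\mid\mathcal F_{t-1}]\le\frac Cc\Big(1\wedge\frac r{\rho_t}\Big). \tag{18}$$

The second holds because the weighted conditional density of $\sigma_{t+1}$ at $x$ is at most $C/(c|\sigma_t|+|x-F_t|)$.

*Step 1: a small volatility requires a rare event.* Let $g_i=R_{t,t-i}$ and $x_i=g_i\varepsilon_{t-i}$. The $x_i$ are martingale differences in $i$, and $\sigma_t=1+\sum x_i$. For $2^l\le i<2^{l+1}$, put
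$$S_i=\sum_{2^l\le j\le i}x_j,\qquad\beta_l=\frac1{8(l+1)^2},\qquad E_i=\{|S_i|\ge\beta_l,\ |x_i|\ge2^{-l}\beta_l\}.$$
If $|\sigma_t|\le\frac12$, then some dyadic block sum has modulus at least $2\beta_l$, because $\sum2\beta_l<\frac12$. After the last index in this block with $|S_i|<\beta_l$, or from its start if there is none, the partial sums move by at least $\beta_l$ in at most $2^l$ steps. So some $E_i$ occurs.

We claim that, for $\mathcal F_{t-i-1}$-measurable $U\ge0$,

$$\bar E_t[U;E_i,\ |\sigma_t|\le r]\le C(c/i)^{50}\,\bar E_{t-i}\Big[U\Big(1\wedge\frac r{|\sigma_{t-i}|}\Big)\Big]. \tag{19}$$

Fix $\varepsilon_{t-1},\dots,\varepsilon_{t-i+1}$. Then $M\in\mathcal M_t$ becomes its conditional mean $\bar M$ times an element of $\mathcal M_{t-i+1}$. By (15), the condition $|\sigma_t|\le r$ confines $\varepsilon_{t-i}$ to an interval of length $2r/|g_i\sigma_{t-i}|$. On $E_i$, for any $q>0$,
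$$1\le\beta_l^{-q}(|S_i-x_i|+|g_i|)^q(1+|\varepsilon_{t-i}|)^q,\qquad1\le2^l\beta_l^{-1}|g_i\varepsilon_{t-i}|.$$
Integrating out $\varepsilon_{t-i}$ and the earlier innovations gives the bound in (19), with $(c/i)^{50}$ replaced by
$$\bar M\,2^l\beta_l^{-q-1}(|S_i-x_i|+|g_i|)^q.$$
By (16) and the Cauchy–Schwarz inequality, this factor has mean at most $C2^l\beta_l^{-q-1}(c2^{l(d-1/2)})^q$. A large $q$, depending on $d$, proves (19).

Let $\phi(r)=\bar P_t(|\sigma_t|\le r)\le1$. Summing (19) over $i$ gives $\phi(r)\le Cc^{50}\sum_{m\ge0}e^{-m}\phi(e^mr)$ for $r\le\frac12$. For $\lambda>0$, the finite number $N'=\sup_r\phi(r)/(\sqrt r+\lambda)$ thus satisfies $N'\le\max(2,Cc^{50}N')$. For small $c$, this gives $\pi(r)\le\phi(r)\le2\sqrt r$.

Now fix $\lambda>0$ and put
$$\omega(r)=r(1+\ln_+(1/r))^{-9}+\lambda\sqrt r,\qquad N=\sup_r\frac{\pi(r)}{\omega(r)}<\infty .$$
For $m\ge0$, we have $\omega(e^mr)\le(1+m)^9e^m\omega(r)$ and $\omega(e^{-m}r)\le e^{-m/2}\omega(r)$. It remains to bound $N$ independently of $\lambda$.

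*Step 2: sudden drops of $\rho_t$.* We show that, for integers $H\ge1$,

$$\bar P_{t+1}(\rho_{t+1}\le v,\ \rho_t>e^Hv)\le Cc^{-2}e^{-H/7}N\omega(v). \tag{20}$$

Let $Z_t=F_{t+1}-2^{d-1}\sigma_{t+1}$, so that $|Z_t|\le\rho_{t+1}$. The term $X_t$ cancels, so $Z_t\in\mathcal L_t$. The coefficient of $X_{t-1}$ in $Z_t$ is $c(3^{d-1}-4^{d-1})\ne0$. For $Z\in\{Z_t,\sigma_t\}$ and $v\le v'\le u$,

$$\bar P_t(\rho_t\le u,\ |Z|\le v,\ |\sigma_{t-1}|\ge v')\le\frac{Cv}{cv'}\,\pi(2u). \tag{21}$$

To see this, condition on $\mathcal F_{t-2}$, and regard $M$, $\rho_t$ and $Z$ as functions of $x=X_{t-1}$. Suppose that $\rho_t(x)\le u$, and consider the interval of length $v'$ that starts at $x$ and points towards 0. On this interval, $\rho_t\le2u$, and the normal density of $X_{t-1}$ is at least $e^{-1/2}$ times its value at $x$. Since $M$ is a sum of squares of affine functions, $M(x)$ is at most four times its average over the interval. So $M(x)$ times the density at $x$ is at most $(C/v')E[M;\rho_t\le2u\mid\mathcal F_{t-2}]$. Integration over the interval $\{|Z|\le v\}$, of length at most $Cv/c$, proves (21).

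Note also that $|\sigma_t|\le u$ and $|\sigma_{t-1}|\le u$ imply $\rho_{t-1}\le(2+|\varepsilon_{t-1}|)u$. Let $0<\zeta\le1$ and $u_x=(2+|x|)u$. By (18) and (21),

$$\bar P_t(\rho_t\le u,\ |Z_t|\le\zeta^3u)\le\frac{C\zeta}c\pi(2u)+\int(1+x^2)\varphi(x)\,\bar P_{t-1}(\rho_{t-1}\le u_x,\ |\sigma_{t-1}|\le\zeta^2u)\,dx .$$

Apply (21) to the last probability, with $v'=\zeta u$, and treat the case $|\sigma_{t-2}|<\zeta u$ by the same observation. This bounds it by
$$\frac{C\zeta}c\pi(2u_x)+\int(1+y^2)\varphi(y)\,\pi(\zeta u_y)\,dy.$$
Altogether,
$$\bar P_t(\rho_t\le u,\ |Z_t|\le\zeta^3u)\le Cc^{-1}\zeta^{1/2}N\omega(u).$$
By (18), the left-hand side of (20) is therefore at most

$$\frac Cc\sum_{m>H}e^{-m}\bar P_t(\rho_t\le e^mv,\ |Z_t|\le v)\le\frac C{c^2}\sum_{m>H}(1+m)^9e^{-m/6}N\omega(v).$$

This proves (20).

*Step 3: closing the recursion.* Let $r\le\frac12$. For $i\ge1$, put $j=i+1$, $H=\lceil j^2/c\rceil$ and $L=jH$. By Step 1, $\pi(r)\le\sum_i(\pi_i+\pi_i')$, where
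$$\pi_i=\bar P_t(E_i,\ |\sigma_t|\le r,\ \rho_{t-j}\le e^Lr),\qquad\pi_i'=\bar P_t(\rho_t\le r,\ \rho_{t-j}>e^Lr).$$

For $\pi_i$, use (19) and then (18), together with $1\wedge(r/y)\le\sum_{m\ge0}e^{1-m}\mathbf 1\{y\le e^mr\}$. This gives

$$\pi_i\le C(c/i)^{50}\frac Lc\sum_{m=0}^Le^{-m}\pi(e^mr)\le Cc^{49}i^{-50}L^{11}N\omega(r)\le Cc^{38}i^{-17}N\omega(r).$$

On the event defining $\pi_i'$, let $l\in\{1,\dots,j\}$ be the least integer with $\rho_{t-l}>e^{lH}r$. Put $s=t-l$, so that $\rho_{s+1}\le e^{(l-1)H}r$. By (18),
$$E[(1+\varepsilon_u^2)\rho_{u+1}^{-1+1/L}\mid\mathcal F_{u-1}]\le(CL/c)\,\rho_u^{-1+1/L}.$$
Bound $\mathbf 1\{\rho_t\le r\}$ by $(r/\rho_t)^{1-1/L}$ if $\rho_{s+1}>r$, and by 1 otherwise. Iterate (18) from $t$ down to $s+1$. The contribution of a given $l$ is then at most
$$(CL/c)^j\sum_{m=0}^{(l-1)H}e^{-m}\,\bar P_{s+1}(\rho_{s+1}\le e^mr,\ \rho_s>e^{H+m}r).$$
By (20), it follows that $\pi_i'\le(Cj/c)^{Cj}e^{-j^2/(7c)}N\omega(r)$.

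For small $c$, these bounds add up to at most $\frac12N\omega(r)$. For $r>\frac12$, we have $\pi(r)\le1\le C\omega(r)$. Hence $N\le\max(C,N/2)$, so that $N\le C$. Letting $\lambda\to0$ completes the proof. $\square$

## References

Bardet, J.-M. (2024). A new estimator for LARCH processes. *J. Time Ser. Anal.* **45** 103–132.

Beran, J. and Schützner, M. (2009). On approximate pseudo-maximum likelihood estimation for LARCH-processes. *Bernoulli* **15** 1057–1081.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* **115** 293–346.

Engle, R.F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* **50** 987–1007.

Francq, C. and Zakoïan, J.-M. (2010). Inconsistency of the MLE and inference based on weighted LS for LARCH models. *J. Econometrics* **159** 151–165.

Ghosal, S., Ghosh, J.K. and van der Vaart, A.W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

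Giraitis, L., Leipus, R., Robinson, P.M. and Surgailis, D. (2004). LARCH, leverage, and long memory. *J. Financial Econometrics* **2** 177–210.

Giraitis, L., Robinson, P.M. and Surgailis, D. (2000). A model for long memory conditional heteroscedasticity. *Ann. Appl. Probab.* **10** 1002–1024.

Grublytė, I., Surgailis, D. and Škarnulis, A. (2017). QMLE for quadratic ARCH model with long memory. *J. Time Ser. Anal.* **38** 535–551.

Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory.* New York: Springer.

Levine, M., Torres, S. and Viens, F. (2009). Estimators for the long-memory parameter in LARCH models, and fractional Brownian motion. *Stat. Inference Stoch. Process.* **12** 221–250.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* **23** 1022–1055.

Robinson, P.M. (1988). Root-N-consistent semiparametric regression. *Econometrica* **56** 931–954.

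Robinson, P.M. (1991). Testing for strong serial correlation and dynamic conditional heteroskedasticity in multiple regression. *J. Econometrics* **47** 67–84.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

Serfling, R.J. (1975). A general Poisson approximation theorem. *Ann. Probab.* **3** 726–731.

Truquet, L. (2014). On a family of contrasts for parametric inference in degenerate ARCH models. *Econometric Theory* **30** 1165–1206.
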